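# Optimal Geometric Rates for Time-Sampled Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $P^\mu=\sum_n\mu\{n\}P^n$ can converge in $L^2$, per expected iteration of a reversible kernel $P$, when $\mu$ is chosen as well as possible. If we know only that the non-trivial spectrum of $P$ lies in $[-1,b]$, where $0\le b<1$, then the infimal rate is $\exp(-\pi/\vartheta(b)^2)$, with $\vartheta$ Jacobi's theta function. We also find the exact second-order term of the cost. If the spectrum is known and bounded away from 1, the rate is given by a Brownian hitting probability. For some chains it cannot be approached with any bounded number of support points.

## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain whose kernel $P$ is reversible with respect to a distribution $\pi(\cdot)$. (Without an argument, $\pi$ means $3.14159\ldots$.) Spectrum near $-1$ does no harm to ergodic averages, but it delays the convergence of $\mathcal L(X_n)$. Rosenthal (2003a,b) proposed to remedy this by running the *time-sampled* kernel $P^\mu=\sum_n\mu\{n\}P^n$. Thus one outputs $X_{T_k}$, where $T_k\sim\mu^{*k}$ is independent of the chain. He bounded the convergence of $P^\mu$ for a given $\mu$, and compared his bounds through the expected number of iterations they require.

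We keep this measure of cost, but treat $\mu$ as the unknown. *What is the best geometric rate, per expected iteration, that time-sampling can achieve?*

If the top of the non-trivial spectrum is $b\in[0,1)$, then by Jensen's inequality no rate smaller than $b$ is possible. The issue is how much more must be paid to suppress the negative spectrum. We find the exact price, both when only $b$ is known (Section 2) and when the whole spectrum is known (Section 3). Rosenthal (2003b, Remark after Example 1) left open whether more than two support points can be preferable for a completely known reversible chain. By our criterion they can, and for some uniformly ergodic chains no fixed number of points is enough.

Peres and Sousi (2015) and Hermon and Peres (2017) showed that, for finite reversible chains, averaging over two consecutive times gives essentially the mixing time of the continuous-time chain. Their results compare particular sampling laws, and do not identify optimal exponents. Lovász and Winkler (1995) studied times independent of the chain under the name of *blind* stopping rules. If negative weights are allowed and cost is measured by degree, one has the classical problem of Chebyshev acceleration (Golub and Varga, 1961; see Saldi, 2024, for ergodic averages), but such weights do not produce a sample. We have not seen the problem solved for non-negative weights with a given mean. The closest work is that of Bergweiler and Eremenko (2015) on zeros of polynomials with positive coefficients, which we use in Section 6.

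## 2. Optimal convergence rates.

A *sampling law* is a probability measure $\mu$ on the non-negative integers whose mean $m(\mu)$ is positive and finite. Write $R_\mu(z)=\sum_n\mu\{n\}z^n$. For a non-empty compact subset $K$ of the closed unit disc with $1\notin K$, define

$$\rho_K(\mu)=\max_{z\in K}|R_\mu(z)|,\qquad s_K(\mu)=\frac{-\log\rho_K(\mu)}{m(\mu)},\qquad \Gamma(K)=\sup_\mu s_K(\mu).$$

We call $s_K(\mu)$ the *speed* of $\mu$. It is unchanged if $\mu$ is replaced by $\mu^{*k}$.

Let $\sigma(P)$ be the spectrum of $P$ on $L^2_0$, the square-integrable functions of mean zero under $\pi(\cdot)$. If $K=\sigma(P)$, and $X_0$ has density $f\in L^2$ with respect to $\pi(\cdot)$, then the spectral theorem gives

$$\|\mathcal L(X_{T_k})-\pi(\cdot)\|_{TV}\;\le\;\tfrac12\|f-1\|_2\,\rho_K(\mu)^k\;=\;\tfrac12\|f-1\|_2\,e^{-s_K(\mu)\,\mathbf E[T_k]}.\tag{1}$$

No smaller geometric rate is valid for all such $f$ (cf. Roberts and Rosenthal, 1997). Indeed, if $f=1+g$ with $|g|\le1$, the left side is at least $\frac12\langle g,(P^\mu)^kg\rangle$, and these $g$ span a dense subspace of $L^2_0$. Hence $e^{-\Gamma(\sigma(P))}$ is the infimal rate per expected iteration.

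Poincaré and Cheeger inequalities bound only the top of the spectrum. They tell us that $\sigma(P)\subseteq[-1,b]$, and leave open whether $P$ is nearly periodic. We therefore define

$$M_b(\epsilon)=\inf\{m(\mu):\ \rho_{[-1,b]}(\mu)\le\epsilon\}.$$

This is the infimal mean of an independent time $T$ such that $\|\mathcal L(X_T)-\pi(\cdot)\|_{TV}\le\frac\epsilon2\|f-1\|_2$ for all such chains and all $f$. The condition on $\mu$ is sufficient by (1). It is necessary because the symmetric two-state chain with eigenvalue $\lambda$, started at a point, is at distance $\frac12|R_\mu(\lambda)|$.

Let $\vartheta(q)=\sum_{k\in\mathbf Z}q^{k^2}$, and let $a_1=-2.3381\ldots>a_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$. Our main result is proved in Section 5.

**Theorem 1.** *Fix $0\le b<1$, and set*

$$A=\frac{\vartheta(b)^2}{\pi},\qquad\beta=\frac{\vartheta(b)^2\,\vartheta(-b)^4}{2\pi}.$$

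*(i) For all $0<\epsilon<1$, we have $M_b(\epsilon)\ge A\log(1/\epsilon)$.*

*(ii) As $\epsilon\downarrow0$,*

$$M_b(\epsilon)=A\log\frac1\epsilon+\big(|a_1|+o(1)\big)\Big(\beta\log\frac1\epsilon\Big)^{1/3}.$$

Part (i) says that no speed exceeds $1/A$, and part (ii) that this value is approached. With Jacobi's transformation $\vartheta(e^{-\gamma})^2=(\pi/\gamma)\,\vartheta(e^{-\pi^2/\gamma})^2$, we obtain the following.

**Corollary 2.** *For $0\le b<1$, we have $\Gamma([-1,b])=\pi/\vartheta(b)^2$. If $b=e^{-\gamma}$, this equals $\gamma/\vartheta(e^{-\pi^2/\gamma})^2$.*

Thus an unknown negative spectrum can be suppressed at any rate above $e^{-\pi}$ per expected iteration, and at no rate below it. For $b>0$, the possibility of near-periodicity always reduces the speed below $\gamma=\log(1/b)$. However, as $\gamma\downarrow0$ the fraction lost is asymptotic to $4e^{-\pi^2/\gamma}$, which is exponentially small in the relaxation time.

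**Remark.** The laws giving the upper bound in (ii) are explicit; see (8) and (9). We do not claim that the $o(1)$ term is uniform in $b$.

## 3. Application to chains with known spectrum.

Let $K\subseteq[-1,1)$ be non-empty and compact. Put $b=\max(0,\max K)$ and

$$\widehat K=K\cup\{z\in\mathbf C:|z|\le b\}.$$

For $|z|<1$, let $h(z)$ be the probability that planar Brownian motion from $z$ hits $\widehat K$ before the unit circle. This function extends harmonically across the circle near 1, by reflection, so the limit

$$\omega(K)=\lim_{x\uparrow1}\frac{h(x)}{1-x}$$

exists.

Suppose that $\rho_K(\mu)\le e^{-\kappa}$, where $\kappa>0$. Since $|R_\mu(z)|\le R_\mu(|z|)$, we have $|R_\mu|\le e^{-\kappa}$ on $\widehat K\setminus\{0\}$. Optional stopping for the bounded subharmonic function $\max(\log|R_\mu|,-\kappa)$ then gives

$$\log|R_\mu(z)|\le-\kappa\,h(z),\qquad0<|z|<1.\tag{2}$$

Letting $z\uparrow1$, we find $m(\mu)\ge\kappa\,\omega(K)$. Hence $\Gamma(K)\le1/\omega(K)$. In Section 6 we prove that this is sharp.

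**Theorem 3.** *For every non-empty compact $K\subseteq[-1,1)$, we have $\Gamma(K)=1/\omega(K)$, where $1/0=\infty$.*

The disc $\{|z|\le b\}$ alone is hit with probability $\log|z|/\log b$. By Hopf's lemma, therefore, $\Gamma(K)=\log(1/b)$ if and only if $K\cap[-1,-b)$ has zero logarithmic capacity. Comparing also with the disc of radius $c$, we get

$$\log(1/c)<\Gamma([-c,b])<\log(1/b),\qquad0\le b<c\le1.\tag{3}$$

Not every set is the spectrum of a Markov kernel, and this limits the loss for a known chain. The argument for part (ii) below is adapted from the matrix argument of Buhai, Hua, Steurer and Vári-Kakas (2025, Section 4).

**Proposition 4.** *Let $P$ be reversible, with $b=\max(0,\max\sigma(P))<1$.*

*(i) If $P(x,dy)=p(x,y)\,\pi(dy)+r(x)\,\delta_x(dy)$ with $p,r\ge0$, then $\Gamma(\sigma(P))=\log(1/b)$.*

*(ii) In general, $\Gamma(\sigma(P))\ge\Gamma([-\sqrt b,b])\ge\frac12\log(1/b)$.*

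**Proof.** The spectrum outside the essential spectrum is countable, so it does not affect $\omega$. By Theorem 3, it suffices to show that each point $-c<0$ of the essential spectrum satisfies $c\le b$ in case (i), and $c^2\le b$ in case (ii). Choose real orthonormal $f_1,f_2,\ldots$ with $\langle f_i,Pf_i\rangle\to-c$. We shall use the bound

$$\langle g,Pg\rangle\le b\|g\|_2^2+\pi(g)^2,\qquad g\in L^2.\tag{4}$$

For (i), let $S_L$ be the integral operator with the symmetric kernel $(p-L)^+$. The kernel $\min(p,L)$ defines a compact operator, and $r\ge0$, so $c\le\limsup_i\langle|f_i|,S_L|f_i|\rangle$. Let $g=|f_i|\mathbf 1_{\{|f_i|>\Lambda\}}$, so that $\pi(g)\le1/\Lambda$ and $0\le|f_i|-g\le\Lambda$. Then

$$\langle|f_i|,S_L|f_i|\rangle\le\langle g,Pg\rangle+2\Lambda\|S_L1\|_2\le b+\Lambda^{-2}+2\Lambda\|S_L1\|_2.$$

By dominated convergence, $\|S_L1\|_2\to0$ as $L\to\infty$. Letting $L\to\infty$ and then $\Lambda\to\infty$ gives $c\le b$.

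For (ii), run the chain in stationarity. Let $F=n^{-1/2}(f_1,\ldots,f_n)^T$ and $W=FF^T/|F|$, with $W=0$ where $F=0$. Write $\overline W=\mathbf E[W(X_0)]$. Since $\mathbf E[|F(X_0)|\,|F(X_1)|]\le1$, Cauchy–Schwarz and then (4), applied to each entry of $W$, give

$$\big(\mathbf E[F(X_0)\cdot F(X_1)]\big)^2\le\mathbf E\big[\mathrm{tr}\big(W(X_0)W(X_1)\big)\big]\le b+\mathrm{tr}\big(\overline W^2\big).$$

The matrix $\overline W$ is positive semidefinite with trace at most 1. For unit vectors $e$ we have $e^T\overline We\le\mathbf E|e\cdot F(X_0)|\le n^{-1/2}$. Hence $\mathrm{tr}(\overline W^2)\le n^{-1/2}$, and letting $n\to\infty$ gives $c^2\le b$. ∎

Part (i) covers countable state spaces, and Metropolis–Hastings algorithms with a proposal density. For these, complete knowledge of the chain removes the cost of near-periodicity from the optimal rate. For other chains it need not, and then laws with few support points fall strictly short.

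**Theorem 5.** *Let $K=[-c,b]$, where $0\le b<c\le1$. Then no sampling law has speed $\Gamma(K)$. Furthermore, for each $\ell\in\mathbf N$,*

$$\sup\{s_K(\mu):\ \mu\text{ has at most }\ell\text{ support points}\}<\Gamma(K).$$

**Proof.** By (3), $\Gamma=\Gamma(K)$ is positive and finite. Suppose $s_K(\mu)=\Gamma$, and put $\kappa=\Gamma m(\mu)$. By (2), the function $\log|R_\mu|+\kappa h$ is non-positive. It is harmonic in the part of the disc near 1, and by Theorem 3 its value and radial derivative at 1 are zero. By Hopf's lemma it vanishes near 1. Hence $|R_\mu|=1$ on an arc of the unit circle, so $\mu$ is a point mass. But a point mass has speed $\log(1/c)$, contradicting (3).

Now suppose that $s_K(\mu_n)\to\Gamma$. We claim that $m(\mu_n)\to\infty$. If not, then after taking a subsequence and suitable convolution powers, we may assume that $m(\mu_n)\to m_\infty\in[1,\infty)$ and that $\mu_n\to\mu$ in total variation. Then $\rho_K(\mu)=e^{-\Gamma m_\infty}$ and $0<m(\mu)\le m_\infty$. So $\mu$ has speed $\Gamma$, which we have excluded.

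Finally, let $\mu$ have mean $m\ge1$ and at most $\ell$ support points $t_j$. By Markov's inequality, we can label them so that $t_1\le m+1$ and $\mu\{t_1\}\ge1/(\ell(m+1))$. Put $q=e^{-1/m}$, and write $\prod_{j\ge2}(y-q^{t_j})=\sum_ie_iy^i$. Then $\sum_i|e_i|\le2^{\ell-1}$, and

$$\sum_ie_i\,R_\mu(-cq^i)=\mu\{t_1\}\,(-c)^{t_1}\prod_{j\ge2}(q^{t_1}-q^{t_j}).$$

Each factor in the last product has modulus at least $q^{t_1}(1-q)\ge e^{-2}/(2m)$. Hence $\rho_K(\mu)\ge c^{m+1}/(C_\ell\,m^\ell)$, where $C_\ell$ depends only on $\ell$. As $m\to\infty$, the speed of such laws is therefore at most $\log(1/c)+o(1)$. By (3), it cannot tend to $\Gamma$. ∎

## 4. Examples.

**Example 1.** *The usual remedies for periodicity.*

Let $K=[-1,b]$. A Poisson law, which corresponds to continuous time, has speed $1-b$. The lazy law $\mu\{0\}=\mu\{1\}=\frac12$ has speed $2\log\frac2{1+b}$. A law on $\{0,1\}$ with mean $p$ has $\rho_K=\max(1-p+pb,\,2p-1)$. Its speed is greatest where these two terms agree, and then equals $\frac{3-b}2\log\frac{3-b}{1+b}$. Numerically, the speeds are as follows.

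| $b$ | Poisson | lazy | best on $\{0,1\}$ | $\Gamma([-1,b])$ | $\log(1/b)$ |
|---|---|---|---|---|---|
| 0 | 1.000 | 1.386 | 1.648 | 3.142 | $\infty$ |
| 0.1 | 0.900 | 1.196 | 1.406 | 2.181 | 2.303 |
| 0.5 | 0.500 | 0.575 | 0.639 | 0.693 | 0.693 |

As $b=e^{-\gamma}\uparrow1$, all five speeds are asymptotic to $\gamma$, so for slow chains the practical gain is small. The first three lose a fraction of order $\gamma$, against $4e^{-\pi^2/\gamma}$ for the optimum.

**Example 2.** *Three states.*

The symmetric matrix

$$P=\frac18\begin{pmatrix}0&4&4\\4&1&3\\4&3&1\end{pmatrix}$$

has $\sigma(P)=\{-\frac12,-\frac14\}$. The three-point law with $R_\mu(z)=(1+2z)(1+4z)/15$ reaches stationarity exactly. (It is a finite blind rule in the sense of Lovász and Winkler, 1995.) No two-point law does so, since its generating function has at most one negative zero.

**Example 3.** *An antithetic product chain.*

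Let $0<c<1$, and let $c_1,c_2,\ldots$ be a dense sequence in $[0,c]$. On $\{-1,1\}^{\mathbf N}$ with the uniform product measure, let each step flip coordinate $i$ with probability $(1+c_i)/2$, independently over $i$. The functions $\prod_{i\in S}x_i$, for finite non-empty $S$, form an orthonormal eigenbasis of $L_0^2$, with eigenvalues $\prod_{i\in S}(-c_i)$. Hence $\sigma(P)=[-c,c^2]$, and the first inequality of Proposition 4(ii) is an equality.

Now replace each step, with probability $\delta\in(0,1)$, by a fresh draw from $\pi(\cdot)$. The new chain is reversible and uniformly ergodic, with spectrum $[-(1-\delta)c,(1-\delta)c^2]$. By Theorem 5, its optimal rate cannot be approached with a bounded number of support points, even though the chain is completely known.

## 5. Proof of Theorem 1.

Both bounds use the function

$$H(z)=-\frac12+\frac2\pi\Big[\arctan z+\sum_{l\ge1}\big(\arctan(b^lz)-\arctan(b^l/z)\big)\Big].$$

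It is holomorphic for $b<|z|<1$. (If $b=0$, the sum is omitted and $H$ is holomorphic on the unit disc.) It continues across the unit circle except at $\pm i$, where $H'$ has simple poles. Also $H(1)=0$. Let $u=\operatorname{Re}H$. Since $H+\frac12$ is odd with real coefficients,

$$u(z)+u(-\bar z)=-1.\tag{5}$$

In particular, $u=-\frac12$ on the imaginary axis.

On $|z|=1$ the sum is purely imaginary, while $\operatorname{Re}\arctan z=\pm\pi/4$ according to the sign of $\operatorname{Re}z$. Thus $u=0$ on the right half of the unit circle, and $u=-1$ on the left half. On $|z|=\sqrt b$ we have $b^l/z=b^{l-1}\bar z$, so the whole bracket is imaginary and $u=-\frac12$. Since $u$ is bounded between the two circles, $-1\le u\le0$ there.

Termwise differentiation gives

$$J(\theta)\equiv e^{i\theta}H'(e^{i\theta})=\frac1\pi\Big[\sec\theta+4\sum_{j\ge0}\frac{(-1)^jb^{2j+1}}{1-b^{2j+1}}\cos(2j+1)\theta\Big].$$

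The bracket is the classical expansion of $\vartheta(b)^2\,\mathrm{dc}(\vartheta(b)^2\theta)$, where dc is the Jacobian elliptic function of nome $b$. Moreover $\mathrm{dc}(x)=1+k'^2x^2/2+O(x^4)$, with $k'=\vartheta(-b)^2/\vartheta(b)^2$ (Olver et al., 2010, §§22.2, 22.10, 22.11). Hence

$$J(\theta)=A+\beta\theta^2+O(\theta^4),\qquad|J(\theta)-A|\le C\theta^2/|\cos\theta|\quad(|\theta|\le\pi).\tag{6}$$

Integrating, we have for complex $\zeta$ near 0 that

$$2H(e^{\zeta/2})=A\zeta-\beta\zeta^3/12+O(\zeta^5).\tag{7}$$

**The upper bound.** The idea is to obtain non-negative weights by squaring the coefficients of a suitable function. Fix a real $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi^2=1$, and let

$$\mathcal E(\varphi)=\int_0^\infty\big(\varphi'(t)^2+t\varphi(t)^2\big)\,dt.$$

The infimum of $\mathcal E$ is $|a_1|$, the lowest Dirichlet eigenvalue of $-d^2/dt^2+t$ on $(0,\infty)$, with eigenfunction $\mathrm{Ai}(t+a_1)$. In this part, constants $C$ may depend on $b$ and $\varphi$.

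For large $\kappa$, put $N=(\beta\kappa)^{1/3}$, and define a polynomial $B$ and real numbers $g_k$ by

$$B(z)=\frac{1+z^2}{2\sqrt N}\sum_{k\ge0}\varphi(k/N)z^k,\qquad G(z)=B(z)e^{\kappa H(z)}=\sum_{k\in\mathbf Z}g_kz^k.\tag{8}$$

Our sampling law is

$$\mu\{k\}=g_k^2/Z\quad(k\ge0),\qquad Z=\sum_{k\ge0}g_k^2.\tag{9}$$

Let $\eta=e^{-\kappa}\max_{|z|\le1}|B(z)|^2$, so that $\eta\le CNe^{-\kappa}$. Parseval's identity on $|z|=\sqrt b$ gives

$$\sum_{k\in\mathbf Z}g_k^2\,b^k\le\eta.\tag{10}$$

(For $b=0$, read this as $g_0^2\le\eta$, with $g_k=0$ for $k<0$.) For $b<x<1$ and $z=\sqrt x\,e^{i\theta}$, equation (5) gives

$$\Big|\sum_{k\in\mathbf Z}g_k^2(-x)^k\Big|=\Big|\frac1{2\pi}\int_{-\pi}^\pi G(z)\,G(-\bar z)\,d\theta\Big|\le\eta.$$

By (10), the terms with $k<0$ contribute at most $\eta$ to this sum. Also by (10), $|R_\mu|\le\eta/Z$ on $[-b,b]$. Therefore

$$\rho_{[-1,b]}(\mu)\le2\eta/Z.\tag{11}$$

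We next compute $Z$ and the mean. Parseval's identity gives, with $z=e^{i\theta}$,

$$\sum_{k\in\mathbf Z}g_k^2=\frac1{2\pi}\int_{-\pi}^\pi e^{2\kappa u}|B|^2\,d\theta,$$

$$\sum_{k\in\mathbf Z}(k-A\kappa)\,g_k^2=\frac1{2\pi}\int_{-\pi}^\pi e^{2\kappa u}\Big[\overline B\,zB'+\kappa|B|^2(zH'-A)\Big]d\theta.$$

To justify these, apply the identity on $|z|=r$ and let $r\uparrow1$. The integrands stay bounded because $B(\pm i)=0$, and the terms with $k>A\kappa$ converge monotonically.

Substitute $\theta=y/N$, and write $\widehat\varphi(y)=\int\varphi(t)e^{iyt}dt$. For fixed $y$, convergence of Riemann sums gives $N^{-1/2}B\to\widehat\varphi(y)$ and $N^{-3/2}zB'\to\widehat{t\varphi}(y)$. We have $|B'|\le CN^{3/2}$, and two summations by parts give

$$|B(e^{i\theta})|\le C\sqrt N\,|\cos\theta|\,(1+y^2)^{-1},\qquad|y|\le\pi N.$$

The factor $e^{2\kappa u}$ is at most 1, and equals 1 for $|y|<\pi N/2$. By (6), dominated convergence and Plancherel's theorem, we get $\sum_kg_k^2\to1$ and

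$$\frac1N\sum_{k\in\mathbf Z}(k-A\kappa)\,g_k^2\;\longrightarrow\;\frac1{2\pi}\int\Big(\overline{\widehat\varphi}\;\widehat{t\varphi}+y^2|\widehat\varphi|^2\Big)dy=\mathcal E(\varphi).$$

By (10), $\sum_{k<0}|k|g_k^2\le C\eta$, so the negative indices are negligible in both sums. Hence $Z\to1$, and

$$m(\mu)=A\kappa+\big(\mathcal E(\varphi)+o(1)\big)N.$$

Take $\kappa=\log(1/\epsilon)+\log\log(1/\epsilon)$. Then (11) is at most $\epsilon$ for small $\epsilon$. Taking the infimum over $\varphi$ proves the upper bound in (ii).

**The lower bound.** Suppose that $\rho_{[-1,b]}(\mu)\le e^{-\kappa}$, where $\kappa>0$. Then $|R_\mu|\le e^{-\kappa}$ also on $\{|z|\le b\}$. The function $R_\mu(z^2)e^{-2\kappa H(z)}$ is bounded and holomorphic on $\{\sqrt b<|z|<1,\ \operatorname{Re}z>0\}$. Its modulus is at most 1 at every boundary point other than $\pm i$, and hence throughout the region. By (7),

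$$|R_\mu(e^\zeta)|\le\big|\exp\big\{\kappa\big(A\zeta-\beta\zeta^3/12+O(\zeta^5)\big)\big\}\big|\tag{12}$$

for small $\zeta$ with $\operatorname{Re}\zeta<0$, where the error term depends only on $b$. Letting $\zeta\uparrow0$ gives $m(\mu)\ge A\kappa$, which is (i).

For (ii) we use the following lemma. It is an analogue of Chebyshev's bound on the mean of a non-negative polynomial density, which is proved by Gaussian quadrature (Szegő, 1975, §7.72). For quadrature at Airy zeros, see Levin and Lubinsky (2009); we derive the form that we need.

**Lemma 6.** *Let $Y$ be an integrable real random variable such that $|\mathbf E[e^{wY}]|\le|e^{w^3/12}|$ whenever $\operatorname{Re}w>0$. Then $\mathbf E[Y]\le a_1$.*

**Proof.** For $w=x+iy$ with $x>0$, the assumed bound is $\exp(x^3/12-xy^2/4)$. By Fourier inversion, $Y$ has the density

$$p(t)=\frac1{2\pi}\int\mathbf E[e^{(x+iy)Y}]\,e^{-(x+iy)t}\,dy.$$

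This is entire in $t$, and does not depend on $x$. Evaluating a Gaussian integral gives

$$|p(t)|\le(\pi x)^{-1/2}\exp\big(x^3/12-x\operatorname{Re}t+(\operatorname{Im}t)^2/x\big).$$

Fix $0<\delta\le1$, and write $\sqrt t=\alpha+i\alpha'$ with $\alpha\ge0$. Apply the last bound at $t+\delta$, with $x=2\alpha+(1+|t|)^{-1}$. The exponent is at most

$$\tfrac23\alpha^3-2\alpha(\alpha^2-\alpha'^2)+2\alpha\alpha'^2-2\delta\alpha+C\;=\;-\tfrac43\operatorname{Re}t^{3/2}-2\delta\alpha+C.$$

Now define the entire functions

$$\chi_\delta(t)=\Big(\frac{\sinh(\delta\sqrt t/4)}{\delta\sqrt t/4}\Big)^8,\qquad F(t)=(a_1-t)\,p(t+\delta)\,\chi_\delta(t).$$

Since $|\chi_\delta(t)|\le C_\delta(1+|t|)^{-4}e^{2\delta\alpha}$, we have

$$|F(t)|\le C_\delta(1+|t|)^{-5/2}\,\big|e^{-\frac43t^{3/2}}\big|,\qquad t\in\mathbf C.\tag{13}$$

We integrate $F\,\mathrm{Bi}/\mathrm{Ai}$ around the circles $|t|=r_n$, where $\frac23r_n^{3/2}=(n+\frac14)\pi$. The facts about Airy functions used here are in Olver et al. (2010, §§9.2, 9.7, 9.9). The circles cross the negative axis at the extrema of the cosine in the asymptotic formula for $\mathrm{Ai}$, so on them

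$$|\mathrm{Ai}(t)|\ge C^{-1}|t|^{-1/4}\big|e^{-\frac23t^{3/2}}\big|.$$

Also, for $\pm\operatorname{Im}t\ge0$,

$$|\mathrm{Bi}(t)\mp i\,\mathrm{Ai}(t)|=2\,|\mathrm{Ai}(te^{\mp2\pi i/3})|\le C|t|^{-1/4}\big|e^{\frac23t^{3/2}}\big|.$$

By (13), replacing $\mathrm{Bi}/\mathrm{Ai}$ by $i$ on the upper half-circle and by $-i$ on the lower one changes the integral by $O(r_n^{-3/2})$. As $F$ is entire, the integral is therefore $-2i\int_{-r_n}^{r_n}F(t)\,dt+o(1)$.

On the other hand, the zeros of $\mathrm{Ai}$ are all real and simple, and the Wronskian identity gives $\mathrm{Bi}(a_j)=-1/(\pi\mathrm{Ai}'(a_j))$. The residue theorem thus yields

$$\int_{-\infty}^\infty F(t)\,dt=\sum_{j\ge1}\frac{F(a_j)}{\mathrm{Ai}'(a_j)^2}\;\ge\;0,$$

since $a_j\le a_1$, and $p,\chi_\delta\ge0$ on the real line. That is, $\mathbf E[(a_1+\delta-Y)\chi_\delta(Y-\delta)]\ge0$. As $\delta\downarrow0$, the factor $\chi_\delta(Y-\delta)$ tends to 1 and is bounded by $\exp(2\sqrt{Y^+})$. Dominated convergence completes the proof. ∎

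Now let $\kappa_n\to\infty$, and suppose $\rho_{[-1,b]}(\mu_n)\le e^{-\kappa_n}$. Let $\tau_n\sim\mu_n$, and put

$$N_n=(\beta\kappa_n)^{1/3},\qquad Y_n=(A\kappa_n-\tau_n)/N_n.$$

We must show that $\limsup_n\mathbf E[Y_n]\le a_1$. Taking $\zeta=-w/N_n$ in (12) gives

$$\limsup_n|\mathbf E[e^{wY_n}]|\le|e^{w^3/12}|,\qquad\operatorname{Re}w>0.$$

In particular, the sequences $Y_n^+$ and $e^{wY_n}$ are uniformly integrable.

Pass to a subsequence along which $\mathbf E[Y_n]$ tends to its upper limit, which we may assume is finite. Then $\mathbf E|Y_n|$ is bounded, so along a further subsequence $Y_n$ converges in distribution to an integrable $Y$. By uniform integrability, $Y$ satisfies the hypothesis of Lemma 6, and $\mathbf E[Y_n^+]\to\mathbf E[Y^+]$. Applying Fatou's lemma to $Y_n^-$, we conclude that $\lim\mathbf E[Y_n]\le\mathbf E[Y]\le a_1$. This proves the lower bound in (ii). ∎

## 6. Proof of Theorem 3.

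We first prove a variational formula, valid for any non-empty compact subset $K$ of the closed unit disc with $1\notin K$. Call a function $v$ *admissible* for $K$ if:

(a) it is continuous and subharmonic on a disc $\{|z|<r\}$ with $r>1$;

(b) $0\le v(\bar z)=v(z)\le v(|z|)$, and $v=0$ on $K$;

(c) its restriction to the real axis has a derivative $v'(1)>0$.

**Proposition 7.** *We have $\Gamma(K)=\sup v(1)/v'(1)$, the supremum being over admissible $v$.*

**Proof.** If $T\sim\mu$, then the speed of the law of $\min(T,n)$ tends to $s_K(\mu)$. So it suffices to consider finitely supported $\mu$. For these, $v=\max(0,\log(|R_\mu|/\rho))$ is admissible whenever $\rho_K(\mu)<\rho<1$, and $v(1)/v'(1)=\log(1/\rho)/m(\mu)$. This shows that $\Gamma(K)$ is at most the supremum.

For the converse we use Bergweiler and Eremenko (2015, Theorem 1 and Appendix), in the following form. *Let $V$ be, up to an additive constant, the potential $\int\log|z-\zeta|\,\nu(d\zeta)$ of a compactly supported probability measure $\nu$ on $\mathbf C$. Suppose $V(\bar z)=V(z)\le V(|z|)$. Then there are polynomials $p_n$ with positive coefficients, and constants $c_n$, such that $V_n=(\deg p_n)^{-1}\log|p_n|+c_n$ satisfies $V_n(x)\to V(x)$ for all $x>0$, and $\limsup_n\max_KV_n\le\max_KV$ for all compact $K$.*

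Given an admissible $v$, choose $1<r_0<r_1<r$, and then $\Lambda$ with $\Lambda\log(r_1/r_0)>v(r_1)$. Define

$$V(z)=\begin{cases}\max\big(v(z)/\Lambda,\ \log(|z|/r_0)\big),&|z|\le r_1,\\ \log(|z|/r_0),&|z|>r_1.\end{cases}$$

Then $V$ is subharmonic on $\mathbf C$, and its Riesz measure is a compactly supported probability measure. So the quoted result applies. Also $V=v/\Lambda$ on $\{|z|\le r_0\}$.

Each $V_n(x)$ is convex in $\log x$, so $V_n'(1)\to V'(1)$. The law with generating function $p_n/p_n(1)$ has speed

$$\frac{V_n(1)-\max_KV_n}{V_n'(1)},$$

and the lower limit of this is at least $v(1)/v'(1)$. ∎

Now let $K\subseteq[-1,1)$. In view of (2), it remains to show that $\Gamma(K)\ge1/\omega(K)$. For small $\delta>0$, put

$$K_\delta=\{|z|\le b+\delta\}\cup\{x\in\mathbf R:\operatorname{dist}(x,K)\le\delta\}.$$

This is the union of a disc and finitely many non-degenerate intervals of the negative axis. Let $v_\delta(z)$ be the probability that Brownian motion from $z$ reaches $\{|z|=1+2\delta\}$ before $K_\delta$. All boundary points are regular, so $v_\delta$ is continuous. It is zero on $K_\delta$ and harmonic elsewhere, and hence subharmonic. It is also symmetric under conjugation.

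For $0<\theta\le\pi$, consider the half-annulus

$$b+\delta<|z|<1+2\delta,\qquad\theta/2-\pi<\arg z<\theta/2.$$

It misses the negative axis, so $v_\delta$ is harmonic on it. The reflected function $v_\delta(e^{i\theta}\bar z)$ is subharmonic there, with the same boundary values. Hence $v_\delta(xe^{i\theta})\le v_\delta(x)$ for $x>0$, which gives (b). By the three circles theorem, $v_\delta(x)$ is then convex in $\log x$. It is zero at $b+\delta$ and positive at 1, which gives (c). So $v_\delta$ is admissible.

As $\delta\downarrow0$, the sets $K_\delta$ decrease to $\widehat K$, and the exit times decrease almost surely to that of the unit disc. The motion almost surely does not exit at $-1$. Hence $1-v_\delta\to h$ pointwise in the unit disc. By reflection, the functions $1-v_\delta$ extend to uniformly bounded harmonic functions on a fixed disc about 1. They therefore converge there together with their derivatives. Thus $v_\delta(1)\to1$ and $v_\delta'(1)\to\omega(K)$, and Proposition 7 completes the proof. ∎

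**Remark.** Proposition 7 also applies to non-reversible chains, for which $\rho_{\sigma(P)}(\mu)$ is the spectral radius of $P^\mu$ on $L^2_0$. To model near-periodicity of period $d\ge2$, let $K$ consist of the disc $\{|z|\le b\}$ and the radii to the $d$-th roots of unity other than 1. Then

$$\Gamma(K)=\frac{2\pi}{d\,\vartheta(b^{d/2})^2}.$$

For the upper bound, repeat the proof of Theorem 1(i) with $R_\mu(z^{4/d})$ in place of $R_\mu(z^2)$, and with $H$ formed from $b^{d/2}$. For the lower bound, take $v_\delta$ as above for the set $[-1,b^{d/2}]$. The function equal to $v_\delta(z^{d/2})$ for $|\arg z|\le2\pi/d$, and to 0 elsewhere, is admissible for $K$ on $\{|z|<(1+\delta)^{2/d}\}$. Its ratio $v(1)/v'(1)$ tends to $\frac2d\,\Gamma([-1,b^{d/2}])$, and Corollary 2 gives the formula.

## REFERENCES

W. Bergweiler and A. Eremenko (2015), Distribution of zeros of polynomials with positive coefficients. Ann. Acad. Sci. Fenn. Math. **40**, 375–383. arXiv:1409.4640.

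R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas (2025), Finding colorings in one-sided expanders. arXiv:2508.02825.

G.H. Golub and R.S. Varga (1961), Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I. Numer. Math. **3**, 147–156.

J. Hermon and Y. Peres (2017), The power of averaging at two consecutive time steps: proof of a mixing conjecture by Aldous and Fill. Ann. Inst. H. Poincaré Probab. Statist. **53**, 2030–2042.

E. Levin and D.S. Lubinsky (2009), On the Airy reproducing kernel, sampling series, and quadrature formula. Integral Equations Operator Theory **63**, 427–438.

L. Lovász and P. Winkler (1995), Efficient stopping rules for Markov chains. Proc. 27th ACM Symposium on Theory of Computing, 76–82.

F.W.J. Olver, D.W. Lozier, R.F. Boisvert, and C.W. Clark, eds. (2010), *NIST Handbook of Mathematical Functions*. Cambridge University Press.

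Y. Peres and P. Sousi (2015), Mixing times are hitting times of large sets. J. Theoret. Probab. **28**, 488–519.

G.O. Roberts and J.S. Rosenthal (1997), Geometric ergodicity and hybrid Markov chains. Electron. Comm. Probab. **2**, 13–25.

J.S. Rosenthal (2003a), Asymptotic variance and convergence rates of nearly-periodic Markov chain Monte Carlo algorithms. J. Amer. Stat. Assoc. **98**, 169–177.

J.S. Rosenthal (2003b), Geometric convergence rates for time-sampled Markov chains. J. Theoret. Probab. **16**, 671–688.

N. Saldi (2024), Best mean ergodic averages via optimal graph filters in reversible Markov chains. arXiv:2405.18995.

G. Szegő (1975), *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
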